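# Feasible prolongation operators and a polylogarithmic multigrid scheme for SDP relaxations of translation-invariant polynomial chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sparse semidefinite programming (SDP) relaxation of a polynomial optimization problem in which one fixed polynomial is repeated along a chain of $N$ cliques, with fixed boundary terms. Campos and Parpas showed that a prolongated coarse solution is useful when neighboring coarse blocks happen to be close. We assume instead that the dual has a strictly feasible point that can be repeated along the chain. This always holds for problems on a box. For fixed polynomials and relaxation order, we construct coarse models whose prolongation is exactly primal and dual feasible and has total duality gap at most $\epsilon$. The setup takes $O((\epsilon^{-1}\log N)^\kappa)$ arithmetic operations, where $\kappa$ depends only on the clique size and the relaxation order. Any one block can then be recovered in $O(\log N)$ operations. We also show that a sufficiently well centered coarse point with barrier parameter $\mu\le1$ prolongates to a nearly central point at every finer level, once the coarse length exceeds a constant times $\mu^{-1}\log(2/\mu)$. This length is optimal for our operator up to the logarithm. Neither result requires uniqueness, nondegeneracy, or strict complementarity.

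**Key words.** multigrid, semidefinite programming, sparse polynomial optimization, central path, turnpike property

**AMS subject classifications.** 90C22, 90C26, 90C39, 90C51, 65N55

## 1. Introduction

The sparse relaxations of Waki et al. [17] turn a polynomial problem with local interactions into an SDP with many small blocks. When the interactions repeat along a chain, the problem has a short description but its relaxation can be very large. It is natural to ask how much of the relaxation must actually be solved. We consider

$$\min_{\mathbf x\in\mathbb R^n}\ F(\mathbf x)=\sum_{l=1}^{N}\varphi_l(x_l,\dots,x_{l+p-1}),\qquad N=n-p+1,\quad p\ge2. \tag{1}$$

A fixed number of polynomials at each end are prescribed, and all the others equal one polynomial $f_0$. We call the former indices the *boundary*, the latter the *bulk*, and $N$ the *level*. Levels differ only in the length of the bulk.

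Campos and Parpas [6] introduced this hierarchy and prolongated from one level to the next by inserting an averaged block. Their guarantees involve two quantities of the coarse solution. The first, $\epsilon_1$, measures the difference between moments and their shifts near the insertion point. The second, $\epsilon_2$, measures the difference between neighboring dual blocks there. If both are small, an optimal coarse pair prolongates to a pair with small residuals and gap [6, Corollary 14]. A strictly feasible, nearly central pair prolongates to a nearly central one, with constants of order $\sqrt N$ [6, Theorem 15]. These results do not say when $\epsilon_1$ and $\epsilon_2$ are small.

We work under a strict feasibility condition on the data, Assumption A in section 3. Our contributions are the following.

1. We give a multigrid method that reaches an exactly feasible primal-dual pair with total gap at most $\epsilon$, without any interior point iteration at the fine level. Its setup costs $O((\epsilon^{-1}\log N)^\kappa)$ operations. One block then costs $O(\log N)$ operations, and the whole solution costs $O(N)$ (Theorem 14). For rational data, the setup bound also holds in the bit model (Corollary 15).
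2. We prove an a priori counterpart of [6, Theorem 15]. A long enough, well enough centered coarse point prolongates to a feasible, nearly central point. The constants depend neither on $N$ nor on the number of inserted blocks (Theorem 7).
3. We give a quartic problem for which $\epsilon_1\ge1$ at every optimal solution with an odd number of variables. It also shows that the coarse length in Theorem 7 is nearly optimal (Proposition 9).

The fastest general methods that we know of for these relaxations exploit bounded treewidth. They take $O(N^{3/2}\log(1/\epsilon))$ operations [19] or $\widetilde O(N\log(1/\epsilon))$ operations [10]. The chain solver of [12] takes $O(N)$ work per Newton step. The sublinear algorithm of [4] depends polynomially on the ratio of the solution radii to $\epsilon$, and here those radii generally grow with $N$. Approximation schemes for convex dynamic programs, such as [11], process the stages one at a time, and exact problems with a horizon written in binary can be very hard [2]. The multilevel method of [5] varies the relaxation order rather than $N$. We are not aware of an earlier bound for (1) that is polylogarithmic in $N$ at a fixed absolute accuracy.

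Several of our tools have precedents. Comparison with a stationary solution is the basic device of turnpike theory [8], and decay of sensitivity is known under second-order and constraint regularity conditions [16]. Horizon doubling appears in [18], and the control of relative errors under repeated squaring appears in [20]. Our pruning step is a coreset construction in the sense of [1]. The output resembles a quantized tensor train [13]. Averaging over shifts selected by the pigeonhole principle is reminiscent of [7]. The main new ingredient is Proposition 11, which makes such pruning applicable to degenerate SDPs.

The results have limits. The polynomials are fixed as $N$ grows, so we do not cover the mesh-dependent boundary value problems in the experiments of [6]. The exponent $\kappa$ is large, and we improve on [10] only when $1/\epsilon$ is at most a small power of $N$. We report no numerical experiments.

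Section 2 fixes notation, and section 3 rewrites the relaxation as a chain of primal-dual cells. Section 4 treats prolongation near the central path. Section 5 constructs and analyzes the multigrid method.

## 2. Notation and preliminaries

We write $\mathbb S^g$ for the symmetric matrices of order $g$, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $\|\cdot\|$ for Euclidean and Frobenius norms. Fix the relaxation order $w\ge1$, with $\deg\varphi_l\le2w$.

Let $\mathcal P$ be the space of polynomials of degree at most $2w$ in $\xi_1,\dots,\xi_p$. Let $\mathcal H$ be the space of polynomials of degree at most $2w$ in $p-1$ variables with zero constant term. For $h\in\mathcal H$ put
$$Lh=h(\xi_1,\dots,\xi_{p-1}),\qquad Rh=h(\xi_2,\dots,\xi_p).$$

For a functional $y\in\mathcal P^*$, let $M(y)\in\mathbb S^g$ be its moment matrix of order $w$. We also allow (1) to be posed on $[-1,1]^n$. In that case $M(y)$ is block diagonal and also contains the localizing matrices of the polynomials $1-\xi_i^2$. In both cases $M$ is injective, so the adjoint $M^*$, defined by $y(M^*X)=\langle X,M(y)\rangle$, is surjective. The uniform measure on $[-1,1]^p$ gives $M(y)\succ0$.

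The relaxation and its dual are

$$\min\ \sum_l y_l(\varphi_l)\quad\text{s.t.}\quad y_l(1)=1,\quad y_l\circ R=y_{l+1}\circ L,\quad S_l=M(y_l)\succeq0, \tag{2}$$

$$\max\ \lambda\quad\text{s.t.}\quad F-\lambda=\sum_l(M^*X_l)(x_l,\dots,x_{l+p-1}),\quad X_l\succeq0. \tag{3}$$

In the unconstrained case these are problems (7) and (8) of [6], up to the constant term of $F$.

We use standard facts about a strictly feasible primal-dual pair of SDPs [9]. It has optimal solutions with zero gap. For each $\mu>0$ it has a unique $\mu$-center, at which $X_lS_l=\mu I$. For a fixed pair, a short-step method halves $\mu$ in a bounded number of Newton steps.

Positive constants $c,C$ may change from line to line. They depend only on $p$, $w$, the polynomials, and the point in Assumption A. An operation is an exact arithmetic operation or a comparison, unless we specify bit operations.

## 3. The sparse relaxation as a chain

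In this section we make the constraints of (2) and (3) local, so that both problems can be handled together. The indices $1$ and $N$ always count as boundary indices.

**Definition 1.** A *cell* at index $l$ is a tuple $u=(y,X,h,h',\lambda)\in\mathcal P^*\times\mathbb S^g\times\mathcal H\times\mathcal H\times\mathbb R$ such that
$$y(1)=1,\qquad M^*X=\varphi_l-\lambda+Lh-Rh', \tag{4}$$
with $h=0$ if $l=1$ and $h'=0$ if $l=N$. These cells form an affine space $\mathcal U_l$. With $S=M(y)$, put
$$Z(u)=\operatorname{diag}(S,X),\qquad \operatorname{gap}(u)=\langle X,S\rangle,\qquad \operatorname{cost}(u)=y(\varphi_l)-\lambda .$$
The *entry* and *exit states* of $u$ are $s^-(u)=(y\circ L,h)$ and $s^+(u)=(y\circ R,h')$. They lie in $\mathbb R^d$, where $d=2\dim\mathcal H$. A bulk cell is *stationary* if its two states agree.

A *chain* is a sequence of cells $u_l\in\mathcal U_l$. It is *consistent* if all the mismatches $e_l=s^+(u_l)-s^-(u_{l+1})$ vanish. A consistent chain is *feasible* if every $Z(u_l)\succeq0$, and *strictly feasible* if every $Z(u_l)\succ0$.

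For a state $(z,h)$ let $q(z,h)=z(h)$. For two cells let $[u,\tilde u]=\langle X,\tilde S\rangle+\langle\tilde X,S\rangle$.

**Lemma 2.** (a) *Feasible chains correspond to feasible pairs for (2) and (3). For a consistent chain, both $\sum_l\operatorname{cost}(u_l)$ and $\sum_l\operatorname{gap}(u_l)$ equal the difference of the two objective values.*

(b) *Let $u,\tilde u$ be consistent on an interval of indices. Let $q_l$ be the value of $q$ at the difference of their states between cells $l-1$ and $l$. Then, on that interval,*
$$[u_l,\tilde u_l]=\operatorname{gap}(u_l)+\operatorname{gap}(\tilde u_l)+q_{l+1}-q_l. \tag{5}$$
*For complete chains, $q_1=q_{N+1}=0$.*

*Proof.* (a) Summing (4) gives the constraint in (3), with $\lambda=\sum_l\lambda_l$. Conversely, given a solution of that constraint, let $\lambda_l$ be the constant term of $\varphi_l-M^*X_l$. Put
$$h'_l=h_{l+1}=\sum_{k\le l}(\varphi_k-\lambda_k-M^*X_k)(x_k,\dots,x_{k+p-1}).$$
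This also equals minus the sum over $k>l$, so it involves only $x_{l+1},\dots,x_{l+p-1}$. Hence (4) holds. Applying $y$ to (4) gives $\operatorname{gap}(u)=\operatorname{cost}(u)+q(s^-(u))-q(s^+(u))$, and the last two terms telescope.

(b) Applying $y_l-\tilde y_l$ to the difference of the two identities (4) gives $\langle X_l-\tilde X_l,S_l-\tilde S_l\rangle=q_l-q_{l+1}$. Expanding gives (5). ∎

**Lemma 3.** (a) *Let $u,\tilde u$ be consistent on an interval $I$. Suppose that $I$ has $p-1$ elements, or has fewer and contains $1$ or $N$. Then their states at each end of $I$ differ by at most $C\sum_{k\in I}\|Z(u_k)-Z(\tilde u_k)\|$.*

(b) *Any chain can be made consistent by a correction, linear in the mismatches, that changes cell $l$ by at most $C\sum_{l-p<k<l}\|e_k\|$.*

*Proof.* (a) The moment parts are controlled because $M$ is injective. For the polynomial parts, let $I=\{a,\dots,b\}$ and sum the differences of (4). Up to a constant, the sum of the polynomials $M^*(X_k-\tilde X_k)$ equals
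$$(h_a-\tilde h_a)(x_a,\dots,x_{a+p-2})-(h'_b-\tilde h'_b)(x_{b+1},\dots,x_{b+p-1}).$$
Either these two terms involve disjoint variables, or one of them is zero. So both can be read off from the sum.

(b) By linearity, consider a single mismatch $e_k=(z,h)$. Add $h$ to $h_{k+1}$, and add a preimage of $Lh$ under $M^*$ to $X_{k+1}$, using a fixed linear right inverse.

View $z$ as a functional on polynomials in $x_{k+1},\dots,x_{k+p-1}$. Extend it by zero to the constant monomial and to all monomials containing a later variable. For each $l>k$, add the restriction of this functional to clique $l$ to $y_l$. These restrictions are mutually consistent and vanish for $l\ge k+p$. The two changes remove $e_k$ and create no other mismatch. ∎

**Assumption A.** At some level, (3) has a feasible point with all $X_l\succ0$ and with $h_l=h'_l$ at one bulk index.

Combine this point with the moments of the uniform measure. The distinguished index then carries a stationary cell $\bar u_0$, which can be repeated. We count the finitely many other indices as boundary indices from now on. At every level we thus have a strictly feasible chain $u^+$ whose boundary cells are fixed and whose bulk cells equal $\bar u_0$.

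**Remark 4.** Assumption A holds in each of the following cases.

(a) The problem is posed on $[-1,1]^n$.

(b) The degree-$2w$ part of every $\varphi_l$ is a positive multiple of $\sum_i\xi_i^{2w}$ plus a sum of squares. This covers the Broyden tridiagonal function, after its quartic part $4\sum_kx_k^4$ is shared among the cliques.

(c) Some strictly feasible dual point has $\epsilon_2\le c_0\lambda_{\min}(X_l)$ at an index $l$ at least $p$ places inside the bulk. Here $c_0>0$ depends only on $p$ and $w$.

For (a) and (b), suppose that $y\ne0$, $y(1)=0$, and $M(y)\succeq0$. In case (a) this is impossible, since the localizing constraints bound the diagonal of the moment matrix by $y(1)$. In case (b), use the bound $|y(\xi^\alpha)|\le\max\{y(1),\max_iy(\xi_i^{2w})\}$, valid when $M(y)\succeq0$ [14, Chapter 3]. Applied after rescaling $\xi$, it shows that $y$ vanishes below degree $2w$ and that $y(\varphi_l)>0$. By compactness, for sufficiently negative $\lambda$ the polynomial $\varphi_l-\lambda$ is positive on every nonzero $y$ with $M(y)\succeq0$. It therefore equals $M^*X$ for some $X\succ0$, and we may take all $h_l=0$.

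For (c), the proof of Lemma 3(a), applied to the chain and its shift, bounds $\|h_l-h'_l\|$ by a multiple of $\epsilon_2$. A perturbed copy of cell $l$ with $h'=h$ and $X\succ0$ can then be inserted before cell $l$.

The generalized Rosenbrock function has no strictly feasible dual point. It lies outside both Assumption A and the hypotheses of [6, Theorem 15].

Assumption A is in force for the rest of the paper.

**Lemma 5.** *If a feasible chain has $\operatorname{gap}(u_l)\le g$ for all $l$, then $\|u_l\|\le C$ for all $l$. This applies to optimal chains and to $\mu$-centers with $\mu\le1$.*

*Proof.* Let $t_l=\operatorname{tr}Z(u_l)$, and apply (5) with $\tilde u=u^+$. Since $Z(u_l^+)\succeq cI$,
$$ct_l\le C+q_{l+1}-q_l. \tag{6}$$
Suppose that the minimum of $q_l$ is negative and is attained at $l$. Sum (6) over the $p-1$ preceding indices, or over all preceding indices if there are fewer. The $q$ terms contribute a nonpositive amount, so those $t_k$ are bounded. Lemma 3(a) then bounds $|q_l|$.

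A positive maximum is treated in the same way, using the indices from $l$ onward. Thus $|q_l|\le C$ everywhere, and (6) bounds every $t_l$. Lemma 3(a) bounds the states, and (4) bounds $\lambda_l$. ∎

## 4. Lower dimensional relaxations

### 4.1. The stationary model

The stationary cells with $Z(u)\succeq0$ are the feasible pairs of an SDP of fixed size and its dual:
$$\min\{y(f_0):y(1)=1,\ y\circ L=y\circ R,\ M(y)\succeq0\},$$
$$\max\{\lambda:f_0-\lambda+(L-R)h=M^*X,\ X\succeq0\}.$$
The cell $\bar u_0$ is strictly feasible for this pair. Let $\bar u(\mu)$ be its $\mu$-center, and put $\mu_j=2^{-j}$.

For $j\ge1$, let $\bar u_j$ be a strictly feasible stationary cell for which the eigenvalues of $\bar X_j\bar S_j$ lie in $[\mu_j/2,2\mu_j]$. Path following produces $\bar u_1,\dots,\bar u_J$ in $O(J)$ operations. Write $\bar Z_j=Z(\bar u_j)$ for $j\ge0$.

**Lemma 6.** (a) *If $Z(u)\succeq0$, then $Z(u)\preceq C\mu_j^{-1}[u,\bar u_j]\,\bar Z_j$.*

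(b) *For all $j\ge0$,*
$$\|\bar u_j\|\le C,\qquad \operatorname{cost}(\bar u_j)\le C\mu_j,\qquad \bar Z_j\succeq c\mu_jI,\qquad c\bar Z_j\preceq\bar Z_{j+1}\preceq C\bar Z_j .$$
*Also, $\|\bar u(\mu)\|\le C$ for $\mu\le1$.*

*Proof.* We have $\bar S_j^{-1}\preceq C\mu_j^{-1}\bar X_j$ and $\bar X_j^{-1}\preceq C\mu_j^{-1}\bar S_j$. Hence $\operatorname{tr}(\bar Z_j^{-1}Z(u))\le C\mu_j^{-1}[u,\bar u_j]$, which gives (a).

For stationary cells, cost equals gap and the $q$ terms in (5) cancel. So $[\bar u_k,\bar u_j]\le C(\mu_j+\mu_k)$, and (a) gives $\bar Z_k\preceq C(1+\mu_k/\mu_j)\bar Z_j$. The cases $j=0$, $k=0$, and $|j-k|=1$ give the matrix bounds. Lemma 3(a), applied to constant sequences, bounds the states. The same argument applies to $\bar u(\mu)$. ∎

### 4.2. Prolongation near the central path

For a strictly feasible chain let
$$\operatorname{dist}(u,\mu)^2=\sum_l\sum_i\big(\lambda_i(X_lS_l)-\mu\big)^2,$$
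where $\lambda_i$ denotes the $i$th eigenvalue. The neighborhood $\mathcal N(\gamma,\tau)$ used in [6, 15] is given by $\operatorname{dist}(u,\tau)\le\gamma\tau$, where $\tau$ is the mean of these eigenvalues.

For $t\ge1$, define the prolongation $P_tu$ by inserting $t$ copies of $\bar u(\mu)$ in the middle of the bulk and applying Lemma 3(b). It satisfies all the linear constraints exactly.

**Theorem 7.** *Under Assumption A there are constants $c,C$ with the following property. Let $0<\mu\le1$, and let $u$ be a strictly feasible chain with $T$ bulk cells and $\operatorname{dist}(u,\mu)=\nu\mu$. Put*
$$\zeta=\nu+\mu^{-1/2}e^{-c\mu T}.$$
*If $\zeta\le c\mu$, then for every $t\ge1$ the chain $P_tu$ is strictly feasible and $\operatorname{dist}(P_tu,\mu)\le C\zeta$.*

*In particular, for $0<\gamma<1$ we have $P_tu\in\mathcal N(\gamma,\tau)$ for every $t$, provided that $\nu\le c\gamma\mu$ and $T\ge C\mu^{-1}\log(2/(\gamma\mu))$.*

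*Proof.* By decreasing $c$, we may assume that $T\ge8p$ and $\nu\le1/3$.

*Step 1: the exact center.* Let $u^\mu$ be the $\mu$-center at the level of $u$, and let $\bar u=\bar u(\mu)$. Both are bounded, by Lemmas 5 and 6. Apply (5) to them in the bulk. Since $X=\mu S^{-1}$ for both,
$$q_{l+1}-q_l=\mu\operatorname{tr}\big(\bar S^{-1}(S^\mu_l-\bar S)(S_l^\mu)^{-1}(S^\mu_l-\bar S)\big)\ge c\mu\|S^\mu_l-\bar S\|^2 .$$
The same holds with $X$ in place of $S$, so
$$q_{l+1}-q_l\ge c\mu\|Z(u_l^\mu)-Z(\bar u)\|^2. \tag{7}$$
Sum (7) over $p-1$ consecutive bulk indices and use Lemma 3(a). This gives
$$q_{l+p-1}-q_l\ge c\mu\max\{|q_l|,|q_{l+p-1}|\}.$$

A positive $q_l$ therefore grows by a factor of at least $1+c\mu$ with every $p-1$ steps to the right. A negative one grows in modulus in the same way to the left. Since $|q_l|\le C$, we obtain $|q_l|\le Ce^{-c\mu T}$ on the middle half of the bulk. By (7), on that half,
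$$\|Z(u^\mu_l)-Z(\bar u)\|\le C\mu^{-1/2}e^{-c\mu T}. \tag{8}$$

*Step 2: the given point.* Put
$$E_l=\mu^{-1}S_l^{1/2}X_lS_l^{1/2}-I,\qquad W_l=S_l^{-1/2}S_l^\mu S_l^{-1/2},\qquad x^2=\sum_l\|W_l-I\|^2 .$$
By Lemma 2(b), $\sum_l\langle X_l-X_l^\mu,S_l-S_l^\mu\rangle=0$. Consequently,
$$\frac{x^2}{1+x}\le\sum_l\langle I-W_l^{-1},W_l-I\rangle=\sum_l\langle E_l,I-W_l\rangle\le\nu x .$$
Thus $x\le\nu/(1-\nu)\le1/2$. It follows that $S_l\preceq2S_l^\mu$ and $\|S_l-S_l^\mu\|\le C\nu$. By symmetry, $\|X_l-X_l^\mu\|\le C\nu$.

*Step 3: the insertion.* By Steps 1 and 2 and Lemma 3(a), the two mismatches created by the insertion are at most $C\zeta$. The correction changes at most $2(p-1)$ cells, each by at most $C\zeta$.

The blocks of each changed cell are thus within $C\zeta$ of bounded blocks satisfying $XS=\mu I$. The eigenvalues of the latter blocks are at least $c\mu$, so positive definiteness is preserved when $\zeta/\mu$ is small enough. Each changed cell contributes at most $\|XS-\mu I\|^2\le C\zeta^2$ to $\operatorname{dist}^2$. The unchanged cells contribute at most $\nu^2\mu^2$ in total. This proves the first assertion.

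The second follows because $\operatorname{dist}(P_tu,\tau)$ and $|\tau-\mu|$ are both at most $\operatorname{dist}(P_tu,\mu)$. ∎

Inequality (8) also gives an a priori bound on $\epsilon_1$ and $\epsilon_2$ along the central path. The next example shows that the dependence on $\mu$ cannot be removed.

**Example 8.** Let $p=w=2$, so that $g=6$, and let
$$F=b(x_1)+b(x_n)+\sum_{k<n}f_0(x_k,x_{k+1}),\qquad b(x)=(x-1)^2+(x-1)^4,$$
$$f_0=(\xi_1^2-1)^2+(\xi_2^2-1)^2+(\xi_1+\xi_2)^2+(\xi_1+\xi_2)^4 .$$
Assumption A holds by Remark 4(b).

**Proposition 9.** *The following hold in Example 8.*

(a) *The optimal value of (2) is $0$ for odd $n$ and at least $8/7$ for even $n$.*

(b) *For odd $n$, every feasible pair with gap $\Gamma$ has $\epsilon_1\ge1-7\Gamma/4$ at every insertion index.*

(c) *Every feasible chain containing a stationary bulk cell has gap at least $4/7$.*

*Proof.* Let $\psi(x)=3x-x^3$ and $\sigma=\xi_1+\xi_2$. Then
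$$\psi(\xi_1)+\psi(\xi_2)=\tfrac12\sigma^3-\tfrac32\sigma\big((\xi_1^2-1)+(\xi_2^2-1)\big),\qquad \psi(x)-2=-3(x-1)^2-(x-1)^3 .$$
If $M(y)\succeq0$, then $2|y(ab)|\le y(a^2)+y(b^2)$ for all polynomials $a,b$ of degree at most two. Let $\psi_k$ be the moment of $\psi(x_k)$ at a primal feasible point with objective value $P$. We obtain
$$|\psi_1-2|+|\psi_n-2|+\sum_{k<n}|\psi_k+\psi_{k+1}|\le\tfrac72P. \tag{9}$$

(a) For even $n$, the sum $\psi_1+\psi_n$ is the alternating sum of the terms $\psi_k+\psi_{k+1}$. So the left side of (9) is at least $4$. For odd $n$, $F$ is a sum of squares on the cliques and vanishes at $(1,-1,\dots,1)$.

(b) Here $P\le\Gamma$, so (9) gives $|\psi_k-2(-1)^{k-1}|\le7\Gamma/2$. Hence $4-7\Gamma\le|\psi_k-\psi_{k+1}|\le4\epsilon_1$.

(c) Let $\Gamma$ be the gap of the chain. The stationary cell has $y(f_0)\ge0$ and $y(f_0)-\lambda\le\Gamma$. Evaluating (4) at $(1,-1)$ and $(-1,1)$ and adding shows that $\lambda\le0$. Duplicating the cell therefore changes each objective value by at most $\Gamma$. So the optimal values at two consecutive levels differ by at most $2\Gamma$, and (a) gives $\Gamma\ge4/7$. ∎

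In this example $P_2u$ contains an unchanged stationary cell. If it is strictly feasible with $\operatorname{dist}(P_2u,\mu)\le\mu$, its gap is at most $12N\mu$, and so $N\ge1/(21\mu)$. The coarse length in Theorem 7 is thus optimal up to the logarithm.

Parts (b) and (c) also show that neither [6, Corollary 14] nor the insertion of stationary cells reaches arbitrary accuracy in general. We need coarse models that retain information about the interior of the chain.

## 5. A multigrid method for the fine problem

### 5.1. Nearly optimal solutions dominated by stationary cells

Let $m_j=2^jm_0$, where the constant $m_0\ge p$ is a power of two chosen in Lemma 10. Assume that the bulk has at least $m_0$ cells. Let $K_j$ be the bulk with $m_j-m_0$ cells removed from each end, and let $J$ be the largest $j$ with $|K_j|\ge m_j$.

For $j<J$, *zone* $j$ is $K_j\setminus K_{j+1}$, which consists of two intervals of length $m_j$. Zone $J$ is $K_J$, and its length is less than $4m_J$. For $l$ in zone $j$, put $\mu(l)=\mu_j$ and $D_l=\bar Z_j$. For boundary indices, put $\mu(l)=1$ and $D_l=\bar Z_0$. Then
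$$D_l\succeq c\mu(l)I,\qquad \mu(l)\ge1/N,\qquad \sum_l\mu(l)\le Cm_0\log N. \tag{10}$$

**Lemma 10.** *If $m_0$ is a sufficiently large constant, there is a feasible chain $v$ with gap at most $C\log N$ such that $cD_l\preceq Z(v_l)\preceq CD_l$ and $\|v_l\|\le C$.*

*Proof.* Use $u^+$ on the boundary and $\bar u_J$ in zone $J$. In each interval of zone $j<J$, use the cells
$$(1-i/m_j)\,\bar u_j+(i/m_j)\,\bar u_{j+1},\qquad 0\le i<m_j,$$
counted from the outer end. By Lemma 6, these cells are bounded, have cost at most $C\mu(l)$, and have matrices comparable with $D_l$.

The mismatches are at most $C\mu(l)/m_0$, with $C$ independent of $m_0$. So are the corrections from Lemma 3(b). By (10), for large $m_0$ the corrected matrices remain comparable with $D_l$, and the total cost is at most $C\log N$. ∎

An optimal chain need not be bounded by a moderate multiple of $D_l$, because its deviation from stationarity may be concentrated at a few indices. We now show that such concentration can be removed at small cost.

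**Proposition 11.** *For $0<\eta\le c$ there is a feasible chain $\hat u$ with gap at most $C\eta\log N$ such that*
$$Z(\hat u_l)\preceq C\eta^{-2d}D_l,\qquad\|\hat u_l\|\le C\qquad\text{for all }l .$$

*Proof.* Let $u^*$ be an optimal chain. It is bounded by Lemma 5. Sum (5) for $u^*$ and the constant sequence $\bar u_j$ over a bulk interval $I$. This gives $\sum_{l\in I}[u_l^*,\bar u_j]\le C(|I|\mu_j+1)$. By Lemma 6(a),
$$\sum_{l\in I}Z(u^*_l)\preceq C(|I|+m_j)\bar Z_j. \tag{11}$$
Partition a fixed cube containing the states of $u^*$ into cubes of side at most $\eta$. This can be done so that the number $Q$ of ordered pairs of small cubes is at most $C\eta^{-2d}$.

*Step 1: averaging over shifts.* We construct chains $u^{(0)}=u^*,u^{(1)},\dots,u^{(J)}$, each of total cost zero, such that
$$u^{(j)}_l=\sum_t\pi_j(t)\,u^*_{l+t}\qquad(l\in K_j). \tag{12}$$
Here $\pi_j$ is a probability vector supported on $|t|\le m_j-m_0$, and $\pi_j(t)\le Q/m_{j-1}$ if $j\ge1$. In particular, $u^{(j)}$ is consistent on $K_j$, and its states there lie in the fixed cube.

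Suppose that $u=u^{(j)}$ has been constructed and $j<J$. Put $m=m_j$, and number the cells of $K_j$ from $1$. For $1\le a\le m$ let
$$I_a=\{a+1,\dots,a+|K_j|-m-1\}.$$
Each $I_a$ contains $K_{j+1}$ and omits the first and last cells of $K_j$.

Call $a$ and $a'$ equivalent if the entry states of $u$ on $I_a$ and $I_{a'}$ lie in the same small cube, and the same is true of the exit states. There are at most $Q$ classes. Denote the class of $a$ by $[a]$. Let $u^a$ agree with $u$ outside $I_a$, and set
$$u^a_l=\frac1{|[a]|}\sum_{a'\in[a]}u_{l+a'-a}\quad(l\in I_a),\qquad\qquad u^{(j+1)}=\frac1m\sum_{a=1}^mu^a .$$

This operation has three properties.

First, it preserves the total cost. Indeed, the cost of $u^a$ on $I_a$ is the mean of the costs of $u$ on the intervals $I_{a'}$ with $a'\in[a]$. Summing over $a$ recovers the original sum.

Second, $u^a$ has only two new mismatches, at the ends of $I_a$, and each is at most $C\eta$. Different values of $a$ use different links. Hence the new mismatches of $u^{(j+1)}$ are at most $C\eta/m$. They occur on links inside $K_j$ but not inside $K_{j+1}$, and later steps do not alter them.

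Third, on $K_{j+1}$ we have $u_l^{(j+1)}=\sum_t\rho(t)u_{l+t}$, where
$$\rho(t)=\frac1m\sum_{\text{classes }A}\frac{|\{(a,a')\in A^2:a'-a=t\}|}{|A|}\le\frac Qm .$$
The probability vector $\rho$ is supported on $|t|<m$. So the convolution $\pi_{j+1}=\rho*\pi_j$ satisfies the requirements of (12).

*Step 2: domination.* By (11) and (12), $Z(u_k^{(j)})\preceq CQ\bar Z_j$ for $k\in K_j$ and $j\ge1$. For $j=0$, and on the boundary, this bound follows from the boundedness of $u^*$.

Every cell of $u^{(J)}$ in zone $j$ is a convex combination of cells $u_k^{(j)}$ with $k\in K_j$. Thus $u^{(J)}$ is bounded and has total cost zero, and
$$0\preceq Z(u_l^{(J)})\preceq CQD_l,\qquad\|e_l\|\le C\eta\mu(l).$$

*Step 3: restoring feasibility.* Lemma 3(b) gives a consistent chain $u'$ whose cells differ from those of $u^{(J)}$ by at most $C\eta\mu(l)$. Its total cost is at most $C\eta\log N$. By (10) and Lemma 10, $Z(u'_l)\succeq-\theta Z(v_l)$ with $\theta=C\eta\le1/2$.

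The chain $\hat u=(1-\theta)u'+\theta v$ is therefore feasible. It satisfies the stated bounds because cost is affine and, for consistent chains, total cost equals total gap. ∎

### 5.2. Coarse models and prolongation operators

Fix $\eta$ and a second small parameter $\delta>0$. Let $B=C\eta^{-2d}$ with $C$ large, and define
$$\mathcal G_l=\{u\in\mathcal U_l:\ 0\preceq Z(u)\preceq BD_l,\ \|u\|\le B\}.$$
Then $\hat u_l\in\mathcal G_l$. On the direction space of $\mathcal U_l$, use the Euclidean norm
$$|u|_l^2=\|D_l^{-1/2}Z(u)D_l^{-1/2}\|^2+\|u\|^2 .$$
In this norm $\mathcal G_l$ has diameter at most $CB$. By Lemma 10, it contains a ball of constant radius $\varrho>0$ about $v_l$.

The *signature* of a consistent sequence on an interval $I$ is the triple formed by its entry state, its exit state, and its total cost. Let $G_I\subset\mathbb R^{2d+1}$ be the compact convex set of signatures of consistent sequences with $u_l\in\mathcal G_l$. Let $o_I$ be the signature of $v$ on $I$. The bounds on the ball and the diameter give
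$$-(G_I-o_I)\subseteq\beta\,(G_I-o_I),\qquad \beta=CB. \tag{13}$$
Note that $\beta$ does not depend on the length of $I$.

*The tree.* Split $\{1,\dots,N\}$ into $O(\log N)$ *runs*. These are the single boundary indices, the intervals of the zones $j<J$, and a partition of $K_J$ into intervals whose lengths are distinct powers of two. Bisect each run repeatedly, and join the runs by a balanced binary tree.

The resulting tree has height $H\le C\log N$. Nodes that lie inside runs of the same zone and have equal length have identical sets $G_I$, and we process them only once. There are thus $O(\log^2N)$ distinct nodes. The coarse model at a node $I$ will be a finite list $E_I\subset G_I$.

*Leaves.* Orthogonalize a basis for $|\cdot|_l$ and scale it by powers of two. This gives a lattice in $\mathcal U_l$ whose boxes have diameter at most $\delta\varrho$ and sides at least $c\delta$. Anchor it at $\bar u_j$ in zone $j$, or at $u_l^+$ on the boundary. Let $E_{\{l\}}$ consist of the signatures of the lattice points in $\mathcal G_l$, stored together with those points. There are at most $(CB/\delta)^{\dim\mathcal U_l}$ of them.

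*Composition.* Let $I$ have children $I'$ and $I''$. Consider pairs of probability vectors on $E_{I'}$ and $E_{I''}$ such that the mean exit state of the first equals the mean entry state of the second. These pairs form a polytope with $d+2$ equality constraints. Its vertices have at most $d+2$ nonzero entries, so they can be enumerated by trying all such supports.

Each vertex gives a point of $G_I$, obtained by keeping the outer states and adding the costs. We call these points the *candidates* and denote their convex hull by $Q_I$. The next lemma reduces their number.

**Lemma 12.** *Let $E\subset\mathbb R^k$ be finite and nonempty, let $Q=\operatorname{conv}E$, and let $r\ge1$ be an integer. For fixed $k$, a number of operations polynomial in $|E|$ and $r$ suffices to find $E'\subseteq E$ with $|E'|\le(2r)^k$ and*
$$Q\subseteq\operatorname{conv}E'+\frac kr(Q-Q).$$

*Proof.* By enumeration, find $b_0,\dots,b_{k'}\in E$ spanning a simplex of maximum volume in the affine hull of $E$. By Cramer's rule, every point of $E$ has the form $b_0+\sum_it_i(b_i-b_0)$ with $|t_i|\le1$. Divide $[-1,1]^{k'}$ into cubes of side $1/r$, and keep one point from each occupied cube. Each point of $E$ differs from a retained point by $\sum_i\tau_i(b_i-b_0)$ with $|\tau_i|\le1/r$. This difference lies in $(k/r)(Q-Q)$. ∎

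We obtain $E_I$ by applying Lemma 12 to the candidates, with $k=2d+1$ and $r=\lceil(2d+2)(1+\beta)/\delta\rceil$.

*Prolongation.* Each point of $E_I$ is stored with the two probability vectors that generated it. These vectors form the rows of stochastic matrices $A'_I$ and $A''_I$. The prolongation of a probability row vector $\pi$ on $E_I$ is
$$\pi\longmapsto(\pi A'_I,\ \pi A''_I). \tag{14}$$
The mean signatures of the two children match at their common state, and together they reproduce the mean signature of $\pi$. At a leaf, the weights determine a cell in $\mathcal G_l$. By induction, repeated use of (14) turns any point of the root list into an exactly feasible chain. The gap of that chain is the cost coordinate of the point.

**Algorithm 1.** Multigrid method for (2) and (3).

**Input:** the level $N$ and a tolerance $\epsilon\in(0,1)$.

1. Set $\eta=c\epsilon/\log N$ and $\delta=c\epsilon/\log^2N$, with $c$ sufficiently small.
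2. Compute $\bar u_1,\dots,\bar u_J$ and the lists at the distinct leaves.
3. At each distinct inner node, working upward, compose the lists of the children and apply Lemma 12.
4. Return a point of least cost in the root list, together with the prolongation matrices and the leaf cells.

### 5.3. Accuracy and complexity

When two intervals are joined, their additive errors would add. Errors measured by contraction toward $v$ instead combine by taking a maximum, as the next lemma shows.

**Lemma 13.** *If $I$ has height $i$ and $(i+1)\delta\le1/2$, then*
$$o_I+\big(1-(i+1)\delta\big)(G_I-o_I)\subseteq\operatorname{conv}E_I\subseteq G_I .$$

*Proof.* The second inclusion holds by construction.

At a leaf, let $u\in\mathcal G_l$. The ball of radius $\delta\varrho$ about $(1-\delta)u+\delta v_l$ lies in $\mathcal G_l$. Hence so do all the vertices of a lattice box containing that point. This proves the case $i=0$.

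At an inner node, take a consistent sequence $u$ on $I$ with $u_l\in\mathcal G_l$. The sequence $(1-i\delta)u+i\delta v$ is also consistent. By induction, its signatures on the two children belong to the convex hulls of their lists. Writing $G=G_I-o_I$, we obtain
$$(1-i\delta)G\subseteq Q_I-o_I\subseteq G. \tag{15}$$
By (13), $Q_I-Q_I\subseteq(1+\beta)G$. Lemma 12 and the choice of $r$ now give
$$(1-i\delta)G\subseteq(\operatorname{conv}E_I-o_I)+\delta G .$$
Subtracting support functions proves the claim.

The lists are constructed without reference to $v$. The argument therefore applies to every occurrence of a shared node, even though the points $o_I$ may differ. ∎

**Theorem 14.** *Fix $p$, $w$, and the polynomials in (1), and suppose that Assumption A holds. There are an exponent $\kappa$, depending only on $p$ and $w$, and a constant $C$ such that the following hold for all $N\ge C$ and $\epsilon\in(0,1)$.*

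(a) *Algorithm 1 takes at most $C(\epsilon^{-1}\log N)^\kappa$ operations. Within the same bound, one obtains the optimal value of (2) to absolute accuracy $\epsilon$.*

(b) *Its output determines an exactly feasible pair for (2) and (3) with*
$$\sum_{l=1}^N\langle X_l,S_l\rangle\le\epsilon .$$
*Any prescribed $(y_l,S_l,X_l)$ of this pair can be computed in $C\log N$ further operations, and the entire pair in $CN$ further operations.*

*Proof.* Put $\theta=(H+1)\delta$, which is at most $1/2$. By Lemma 13, the convex hull of the root list contains the signature of $(1-\theta)\hat u+\theta v$. By Lemma 10 and Proposition 11, its cost is at most
$$C\eta\log N+C\delta\log^2N\le\epsilon .$$
Some point of the list has no greater cost, and its prolongation is a feasible chain with gap at most $\epsilon$.

Each list has size polynomial in $B/\delta$, and composition and pruning take polynomial time in the list sizes. All the exponents depend only on $p$ and $w$. Moreover, $B/\delta\le C(\epsilon^{-1}\log N)^{2d+2}$, and there are $O(\log^2N)$ distinct nodes. This proves the operation count in (a).

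To obtain the value, attach $\lambda$ to each leaf cell and propagate its sum upward using the matrices in (14). At the root this gives the dual objective value of a feasible pair with gap at most $\epsilon$.

For (b), follow each use of (14) with a Carathéodory reduction, performed by a fixed rule. This keeps the mean signature unchanged and reduces the support of the weights to at most $2d+2$ points. Feasibility and the gap are therefore unaffected.

Each row of $A'_I$ and $A''_I$ has at most $d+2$ nonzero entries, so each node now requires a bounded number of operations. One cell is obtained by following a path of length at most $H$. All the cells are obtained by visiting the $2N-1$ nodes of the tree. ∎

The polylogarithmic bound does not rely on arithmetic with long numbers.

**Corollary 15.** *Under the assumptions of Theorem 14, suppose that the polynomials have rational coefficients. Then $C(\epsilon^{-1}\log N)^{\kappa'}$ bit operations suffice to approximate the optimal value within $\epsilon$. The same bound suffices to compute any prescribed block of one fixed rational feasible pair with gap at most $\epsilon$. Here $\kappa'$ depends only on $p$ and $w$.*

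*Proof.* Take $u^+$ rational, take $\eta,\delta,B$ to be powers of two, and put $\ell=\log(N/\epsilon)$.

The cell $\bar u(\mu_j)$ is the unique solution of a semialgebraic system with a fixed number of variables and $O(j)$-bit coefficients. It can therefore be approximated to $O(j)$ bits in time polynomial in $j$ [3]. Any rational stationary cell within $c\mu_j$ of it can serve as $\bar u_j$. So the leaf lists have entries with $O(\ell)$ bits.

One composition multiplies the bit length by at most a factor depending on $d$, because each candidate comes from a linear system of order at most $d+2$. The tree joining the runs has height $O(\log\log N)$, so it increases the bit length only by a power of $\log N$. It remains to prevent growth inside the runs.

Let $I$ be a node inside a run, with $|I|\ge2p$. The construction in Lemma 3(b) realizes any change of the entry state by a proportional change of the first $p-1$ cells. Its mirror image does the same for the exit state. The cost can be changed independently by altering $\lambda$ and $X$ in one cell. By (10) and Lemma 10, $G_I$ thus contains a Euclidean ball of radius $c/N$ about $o_I$. By (15), so does $Q_I$, with a smaller $c$.

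The barycentric coordinates of the maximum volume simplex in Lemma 12 are bounded by one on $Q_I$. Their gradients are therefore at most $CN$. Hence that simplex contains a ball of radius $c/N$ about its barycenter $\bar b$.

Replace each retained point $x$ by a rounding $x'$ of $(1-1/r)x+\bar b/r$ to $O(\ell)$ bits, with error at most $c/(rN)$. Then $x'=(1-1/r)x+b'/r$ for a point $b'$ of the simplex. In particular, $x'\in Q_I$, and its prolongation weights are rational with $O(\ell)$ bits.

Since $x-x'\in(Q_I-Q_I)/r$, the inclusion in Lemma 12 holds with $k+1$ in place of $k$. Our choice of $r$ allows for this, so Lemma 13 remains valid. The bit length is reset to $O(\ell)$ at every such node.

Finally, apply (14) without Carathéodory reductions. A prescribed cell is then obtained from a product of $O(\log N)$ rational matrices whose total size is polynomial in $\epsilon^{-1}\log N$. The upward computation of the dual value obeys the same bound. ∎

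## 6. Conclusion

For a fixed translation-invariant chain satisfying Assumption A, the sparse relaxation can be solved, in compressed form, to any fixed absolute accuracy in time polylogarithmic in its length. The prolongated solution is exactly feasible, and no condition has to be checked on a coarse solution. Under the same assumption, a well centered point at a coarse length of order $\mu^{-1}\log(2/\mu)$ prolongates to a nearly central point at every finer level.

We do not know whether the dependence on $1/\epsilon$ in Theorem 14 can be made polylogarithmic, or how far the exponent $\kappa$ can be reduced. Extensions to mesh-dependent coefficients and to higher dimensional grids also remain open.

## References

[1] P. K. Agarwal, S. Har-Peled, and K. R. Varadarajan, *Approximating extent measures of points*, J. ACM, 51 (2004), pp. 606–635.

[2] N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez, and M. Shirmohammadi, *On the complexity of value iteration*, in ICALP 2019, LIPIcs 132, pp. 102:1–102:15.

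[3] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

[4] F. G. S. L. Brandão, A. M. Dalzell, A. Gilyén, and F. Vasconcelos, *Solving sparse SDPs in sublinear time: A classical algorithm inspired by the quantum OR lemma*, arXiv:2609.40302.

[5] J. S. Campos, R. Misener, and P. Parpas, *A multilevel analysis of the Lasserre hierarchy*, European J. Oper. Res., 277 (2019), pp. 32–41.

[6] J. S. Campos and P. Parpas, *A multigrid approach to SDP relaxations of sparse polynomial optimization problems*, SIAM J. Optim., 28 (2018), pp. 1–29.

[7] E. Croot and O. Sisask, *A probabilistic technique for finding almost-periods of convolutions*, Geom. Funct. Anal., 20 (2010), pp. 1367–1396.

[8] T. Damm, L. Grüne, M. Stieler, and K. Worthmann, *An exponential turnpike theorem for dissipative discrete time optimal control problems*, SIAM J. Control Optim., 52 (2014), pp. 1935–1957.

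[9] E. de Klerk, *Aspects of Semidefinite Programming*, Kluwer, 2002.

[10] Y. Gu and Z. Song, *A faster small treewidth SDP solver*, arXiv:2211.06033.

[11] N. Halman and G. Nannicini, *Toward breaking the curse of dimensionality: An FPTAS for stochastic dynamic programs with multidimensional actions and scalar states*, arXiv:1811.11680.

[12] Y. Huang, H. Li, S. Kang, D. Ge, H. Liu, and H. Yang, *ChainSDP: A GPU interior-point solver for certifiable trajectory optimization*, arXiv:2612.47725.

[13] B. N. Khoromskij, *O(d log N)-quantics approximation of N-d tensors in high-dimensional numerical modeling*, Constr. Approx., 34 (2011), pp. 257–280.

[14] J. B. Lasserre, *Moments, Positive Polynomials and Their Applications*, Imperial College Press, 2010.

[15] F. A. Potra and R. Sheng, *A superlinearly convergent primal-dual infeasible-interior-point algorithm for semidefinite programming*, SIAM J. Optim., 8 (1998), pp. 1007–1028.

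[16] S. Shin, M. Anitescu, and V. M. Zavala, *Exponential decay of sensitivity in graph-structured nonlinear programs*, SIAM J. Optim., 32 (2022), pp. 1156–1183.

[17] H. Waki, S. Kim, M. Kojima, and M. Muramatsu, *Sums of squares and semidefinite program relaxations for polynomial optimization problems with structured sparsity*, SIAM J. Optim., 17 (2006), pp. 218–242.

[18] H. Zhang and P. M. Dower, *A max-plus based fundamental solution for a class of discrete time linear regulator problems*, arXiv:1306.5060.

[19] R. Y. Zhang, *Complexity of chordal conversion for sparse semidefinite programs with small treewidth*, Math. Program., 213 (2025), pp. 201–237.

[20] U. Zwick, *All pairs shortest paths using bridging sets and rectangular matrix multiplication*, J. ACM, 49 (2002), pp. 289–317.
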